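# Exact confidence limits and their information bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order methods make the coverage error of a confidence limit small. We determine when, and at what cost, it can be made zero. For a scalar parameter in a regular model with nuisance parameters of any dimension, we define an *exact information* $I_{\rm ex}$ that lies between zero and the efficient information. No asymptotically normal limit with exact coverage has variance below $1/(nI_{\rm ex})$. One family of randomized limits, exact at every level and sample size, attains this bound at every distribution with $I_{\rm ex}>0$. If $I_{\rm ex}$ vanishes identically, all exact limits are trivial. We evaluate the bound for continuous exponential families and for analytic models on finite sample spaces. Exactness is free in replicated beta regression and impossible for a probit treatment effect. In logistic regression its cost is set by the integer relations among the nuisance covariates.

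## 1 Introduction

A confidence limit is reported together with a probability, and its user would like that probability to be correct. In some models this can be arranged by conditioning or by invariance. Elsewhere one settles for an approximation.

Much work has gone into improving these approximations; see Bartlett (1953) and Barndorff-Nielsen (1986). Kenne Pagui et al. (2017) center the score at its approximate median. Pinheiro et al. (2018) center it at an approximate $\alpha$-quantile, so that the root of the modified equation falls below the true value with probability close to $\alpha$. Without nuisance parameters, the exact quantile of the score gives probability exactly $\alpha$, provided the equation has a single crossing (Birnbaum, 1961). With nuisance parameters that quantile is unknown. It is then not clear whether any method can reach probability $\alpha$, or how much precision it would lose.

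The exact theory goes back to the similar regions of Neyman and Pearson (1933). Feller (1938) showed that they need not exist. Wijsman (1958) and Linnik (1968) constructed them in certain incomplete exponential families. Pfanzagl (1979) obtained optimal median unbiased estimators when the nuisance parameter has a complete sufficient statistic. For a bounded mean, Romano and Wolf (2000) gave intervals that are conservative and efficient. Betting methods for that problem have advanced recently (Voráček and Orabona, 2025; Martinez-Taboada and Ramdas, 2026), and *Leave-One-Out Testing by Betting* (2027) obtains exact coverage with optimal width. Kuchibhotla et al. (2024) turn median unbiased estimators into exact intervals, with some loss of efficiency. These results concern particular structures. To our knowledge, no attainable efficiency bound for exact limits in general models is available.

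This paper provides such a bound. First, every bounded monotone unbiased estimating function yields exact limits at all levels, without cumulants or continuity of the data. Second, the best Godambe information among these functions bounds the precision of all exact limits, however they are constructed. Third, one procedure attains the bound throughout the model. Fourth, the bound can be computed, and it may be zero, the efficient information, or a number strictly between them.

Section 2 gives the construction. Section 3 states the bound and its attainment. Section 4 evaluates the bound, and Section 5 treats regression models. Section 6 contains concluding remarks. The longer proofs are in the appendices.

## 2 One estimating function

Let $y_1,\ldots,y_n$ be independent with common distribution $P\in\mathcal P$. The parameter of interest $\psi=\psi(P)$ takes values in an open interval $J$, and every other feature of $P$ is a nuisance. A confidence limit $\widetilde\psi$ is a statistic with values in the closure of $J$ in $[-\infty,\infty]$. It may depend on an independent uniform variable $V$ on $(0,1)$. It is *exact at level* $\alpha\in(0,1)$ if

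$$
P\{\widetilde\psi\le\psi(P)\}=\alpha\qquad\text{for all }P\in\mathcal P. \tag{1}
$$

We write $\varphi$, $\Phi$ and $u_\alpha$ for the standard normal density, distribution function and $\alpha$-quantile.

A *monotone estimating function of order* $m$ is a bounded function $g(t)=g(y_1,\ldots,y_m;t)$, $t\in J$, that is measurable in the data, nonincreasing and right-continuous in $t$, and satisfies ${\rm E}_P\,g(\psi(P))=0$ for all $P\in\mathcal P$.

Scale $g$ so that $|g|\le1$, and fix $\sigma>0$. Form $N=\lfloor n/m\rfloor$ disjoint blocks of size $m$, and let $g_{[k]}(t)$ be the value of $g(t)$ on block $k$. Put

$$
h_k(x)=\min\left\{x,\ 1-x,\ \frac{\varphi(\Phi^{-1}(x))}{\sigma\sqrt{N-k+1}}\right\},\qquad 0\le x\le1 .
$$

Starting from $M_0(t)=\alpha$, define

$$
M_k(t)=M_{k-1}(t)-h_k\{M_{k-1}(t)\}\,g_{[k]}(t),\qquad
\widetilde\psi_\alpha=\inf\{t\in J:M_N(t)\ge V\}, \tag{2}
$$

where the infimum of the empty set is $\sup J$.

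**Theorem 1.** *For every $n$ and $\sigma$, the limit $\widetilde\psi_\alpha$ is exact at level $\alpha$ and nonincreasing in $\alpha$.*

*Proof.* The function $h_k$ is concave and satisfies $0\le h_k(x)\le\min(x,1-x)$, so it is 1-Lipschitz. Hence, for $|v|\le1$, the expression $x-h_k(x)v$ lies in $[0,1]$, is nondecreasing in $x$ and is nonincreasing in $v$. By induction, $M_N(t)$ is nondecreasing in $t$ and $\alpha$, and right-continuous in $t$. Therefore $\widetilde\psi_\alpha\le t$ if and only if $V\le M_N(t)$. Under any $P\in\mathcal P$, the sequence $M_k(\psi(P))$ is a martingale. Thus $P\{\widetilde\psi_\alpha\le\psi(P)\}={\rm E}_PM_N(\psi(P))=\alpha$. ∎

In particular, $[\widetilde\psi_{1-\alpha/2},\widetilde\psi_{\alpha/2})$ has coverage exactly $1-\alpha$.

**Remark 1.** Appendix B shows that, if $\sigma^2$ is close to ${\rm E}\,g(\psi)^2$, then $M_N(t)$ is close to the indicator of $\sum_k g_{[k]}(t)-u_\alpha\sigma\sqrt N\le0$ for $t$ near $\psi$. So (2) is an exact version of a quantile modified estimating equation. The step size is the one that replicates this indicator in a Gaussian experiment. That idea is familiar from option hedging, and Martinez-Taboada and Ramdas (2026) use it for a bounded mean. The randomization by $V$ follows Stevens (1950).

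## 3 Scalar parameter of interest and nuisance parameters

We impose two conditions. Here $\|\cdot\|_{\rm TV}$ is the total variation norm.

**(C1)** The $\sigma$-field is countably generated, and $\mathcal P$ is dominated by a $\sigma$-finite measure $\mu$.

**(C2)** Through each $P\in\mathcal P$ there is a path $P_t\in\mathcal P$, with $\psi(P_t)=t$ for $t$ near $\psi=\psi(P)$, and a score $s\in L^2(P)$ such that
$$\|P_{\psi+\delta}-(1+\delta s)P\|_{\rm TV}=O(\delta^2).$$

In a smooth parametric model with $\theta=(\psi,\lambda)$, one may hold $\lambda$ fixed and take $s=U_\psi$, the score for $\psi$ from one observation. We write $\overline U_\psi$ for the efficient score and $I_{\rm eff}$ for its variance.

Fix $P$, and let expectations, inner products and norms refer to $L^2(P)$. For $g$ of order $m$, define

$$
g^{(1)}(y)=\sum_{j=1}^m{\rm E}\{g(\psi)\mid y_j=y\},\qquad
\dot g=\langle g^{(1)},s\rangle,\qquad
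\sigma_g^2={\rm E}\,g(\psi)^2 .
$$

For monotone $g$, Lemma A shows that $\dot g$ is minus the derivative of ${\rm E}\,g(t)$ at $t=\psi$. It is therefore nonnegative and does not depend on the path. The information per observation in the sense of Godambe (1960) is $I_g=\dot g^2/(m\sigma_g^2)$, with $0/0=0$. The *exact information* is

$$
I_{\rm ex}(P)=\sup\{I_g:\ g\text{ a monotone estimating function of any order}\}. \tag{3}
$$

This quantity has a geometric form. The functions $g^{(1)}$ form a convex cone. Let $\mathcal C$ be its closure, and call the projection $s_{\rm ex}$ of $s$ on $\mathcal C$ the *exact score*. Then

$$
\langle a,s\rangle\le\langle a,s_{\rm ex}\rangle\quad(a\in\mathcal C),\qquad
I_{\rm ex}=\sup_{a\in\mathcal C}\frac{\langle a,s\rangle^2}{\|a\|^2}=\|s_{\rm ex}\|^2 . \tag{4}
$$

The inequality and the last equality are properties of projection on a cone. For the remaining equality, note that

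$$
{\rm E}\Big\{g(\psi)\sum_{j\le m}a(y_j)\Big\}=\langle g^{(1)},a\rangle\quad\text{for centered }a,
\qquad\text{so}\quad \|g^{(1)}\|^2\le m\sigma_g^2 . \tag{5}
$$

Conversely, the $U$-statistic $\overline g_b$ with kernel $g$ on $b$ observations is a monotone estimating function with $\overline g_b^{(1)}=g^{(1)}$. By Hoeffding (1948),

$$
\sqrt b\,\overline g_b(\psi)-b^{-1/2}\sum_{i\le b}g^{(1)}(y_i)\to0\quad\text{in }L^2 . \tag{6}
$$

Hence $I_{\overline g_b}\to\dot g^2/\|g^{(1)}\|^2$, which proves (4).

Since $\dot g$ does not depend on the path, $\mathcal C$ is orthogonal to the nuisance scores, and $I_{\rm ex}\le I_{\rm eff}$. Projection of the score on a linear space of estimating functions is classical; see Amari and Kawanabe (1997). Here monotonicity produces a cone, and all orders $m$ are needed.

The next three theorems are the main results. All assume (C1) and (C2).

**Theorem 2 (lower bound).** *Let $\widetilde\psi_n$ be any sequence of limits exact at level $\alpha$, and let $P\in\mathcal P$. There is a constant $C$, depending only on $P$, such that for $0<x\le1$*

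$$
\limsup_{n\to\infty}P\{\sqrt n\,|\widetilde\psi_n-\psi|<x\}\le 2x\,\varphi(u_\alpha)\sqrt{I_{\rm ex}}+Cx^{3/2}. \tag{7}
$$

*In particular, if $\sqrt n(\widetilde\psi_n-\psi)$ has a normal limit with variance $\tau^2$ under $P$, then $\tau^2\ge1/I_{\rm ex}$.*

**Theorem 3 (attainment).** *There are limits $\widetilde\psi_\alpha$, nonincreasing in $\alpha$ and exact for every $n$ and $\alpha$, such that at every $P$ with $I_{\rm ex}(P)>0$ and for every $\alpha$*

$$
\widetilde\psi_\alpha=\psi+\frac1{nI_{\rm ex}}\sum_{i=1}^ns_{\rm ex}(y_i)-\frac{u_\alpha}{\sqrt{nI_{\rm ex}}}+o_p(n^{-1/2}). \tag{8}
$$

**Theorem 4 (zero information).** *Let $J_0\subset J$ be an open interval. Let $P_t\in\mathcal P$, $t\in J_0$, satisfy $\psi(P_t)=t$ and have densities $p_t(y)$ that are positive and continuous in $t$ for every $y$. If $I_{\rm ex}(P_t)=0$ for all $t\in J_0$, then every exact limit, at any level and sample size, falls in $J_0$ with probability zero.*

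Theorems 2 and 4 are proved in Appendix A, and Theorem 3 in Appendices B and C.

**Remark 2.** Pfanzagl (1970) showed that the usual information bound applies to median unbiased estimators. Theorems 2 and 3 replace it with the bound that exact limits can actually reach. The ratio $I_{\rm ex}/I_{\rm eff}$ is the efficiency retained when exactness is required. It is the same for all $\alpha$, so passing from the median to other quantiles costs nothing.

**Remark 3.** By Lemma A, an exact limit has no atoms in $J$. Randomization is therefore unavoidable for discrete data. By (8), neither $V$ nor the order of the observations affects our limits to first order.

## 4 Evaluation of the exact information

### 4.1 Removing monotonicity

Good estimating functions are seldom monotone. One monotone function, however inefficient, is enough to make the smooth ones usable.

A *seed* at $P$ is a monotone estimating function $g_0$ with the following property. For some $c>0$, some neighborhood of $\psi$ and some event of positive $P$-probability, we have $g_0(t)-g_0(t')\ge c(t'-t)$ on that event for all $t<t'$ in the neighborhood.

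**Theorem 5.** *Suppose that there is a seed at $P$. Let $g(t)$ be defined and continuously differentiable for $t$ in a neighborhood $J_0$ of $\psi$, with $g$ and $\partial_tg$ bounded. Suppose that ${\rm E}_Q\,g(\psi(Q))=0$ whenever $Q\in\mathcal P$ and $\psi(Q)\in J_0$. If $\dot g>0$, then $g^{(1)}\in\mathcal C$, and so $I_{\rm ex}\ge\dot g^2/\|g^{(1)}\|^2$.*

The proof is in Appendix D.

**Example 1.** *Skew-normal distribution.* For the density $2\varphi(y)\Phi(\psi y)$, the modified score equation can have several roots or none (Pinheiro et al., 2018, Example 3). The function $1\{y>0\}-1/2-\arctan(t)/\pi$ is a seed. Apply Theorem 5 to $a(y)-{\rm E}_t\,a$, where $a$ is the score at $P$ truncated at a level tending to infinity. It follows that $I_{\rm ex}$ is the Fisher information.

**Example 2.** *Ratio of normal means.* Let $y=(v,w)$ be normal with mean $(\lambda\psi,\lambda)$ and identity covariance, where $1<\lambda<2$. The function $(v-tw)e^{-v^2-w^2}$ meets the conditions on $g$ in Theorem 5. Nevertheless $I_{\rm ex}=0$, so the seed cannot be dispensed with.

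To see this, let $g$ be a monotone estimating function. The mean of $g(t)$ at $(\lambda t,\lambda)$ is analytic in $\lambda\in\mathbb R$ and vanishes on $(1,2)$. Hence it vanishes at the origin, for every $t$. Monotonicity then forces $g(t)=g(t')$ almost everywhere, so $\dot g=0$. The obstruction is the unidentified point of Gleser and Hwang (1987), which acts here although it lies outside the model.

### 4.2 Exponential families

Consider a regular exponential family on a Euclidean sample space, with canonical parameter $\eta\in\mathbb R^d$ and canonical statistic $T$. Assume that the sum of some number of copies of $T$ has a Lebesgue density. Let the model be a smooth embedded submanifold $\eta(\psi,\lambda)$ of dimension $p+1$.

**Theorem 6.** *Suppose that there are $d-p-1$ bounded statistics, each depending on finitely many observations, whose means vanish on the model and have linearly independent gradients in $\eta$ at $P$. Then either $I_{\rm ex}(P)=0$, or $s_{\rm ex}=\overline U_\psi$ and $I_{\rm ex}(P)=I_{\rm eff}(P)$.*

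The proof is in Appendix E. For a full family the hypothesis is empty. Thus, for every smooth parameter of interest in such a family, exactness at $P$ is either free or incompatible with asymptotic normality.

### 4.3 Finite sample spaces

Let the sample space be finite. Let the probability vector $p_{\psi,\lambda}$ be positive and real analytic on $J\times\Lambda$, where $\Lambda$ is open and connected. Let $\mathcal I_t$ be the set of homogeneous polynomials that vanish on $\{p_{t,\lambda}:\lambda\in\Lambda\}$.

The gradients $\nabla G(p_{\psi,\lambda})$, $G\in\mathcal I_\psi$, regarded as functions of $y$, form a linear space $\mathcal N$. Let $I_{\rm alg}$ be the squared norm of the projection of $U_\psi$ on $\mathcal N$. This is the efficient information computed after the nuisance tangent space has been enlarged to the Zariski tangent space of the algebraic closure of $\{p_{\psi,\lambda}:\lambda\in\Lambda\}$.

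**Theorem 7.** *We always have $I_{\rm ex}\le I_{\rm alg}$. For each $\psi$ outside a countable set, either $I_{\rm ex}=0$ for all $\lambda$, or $I_{\rm ex}=I_{\rm alg}$ for all $\lambda$.*

The proof is in Appendix F.

## 5 Regression models

In this section an observation is one replicate of a fixed design with $r$ points. Its components $y^1,\ldots,y^r$ are independent, and the model matrices have full column rank.

**Example 3.** *Beta regression.* Let $y^j$ have a beta distribution with mean $\mu_j$ and precision $\phi_j$, where ${\rm logit}\,\mu_j=x_j^\top\beta$ and $\log\phi_j=z_j^\top\gamma$. This is the model of Example 7 in Pinheiro et al. (2018). We claim that *$I_{\rm ex}=I_{\rm eff}$ for every component of $\beta$ and $\gamma$, whatever the covariates.*

The vector $\zeta=({\rm logit}\,\mu_j,\log\phi_j)_{j\le r}$ parameterizes the saturated exponential family. The model is a linear subspace of values of $\zeta$, and $\psi=c_0^\top\zeta$ on it for some $c_0$. Appendix E constructs, for every $c\in\mathbb R^{2r}$, bounded nonnegative statistics with

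$$
{\rm E}A_c=e^{c^\top\zeta}\,{\rm E}B_c>0\qquad\text{for all }\zeta . \tag{9}
$$

As $c$ runs through a basis of the orthogonal complement of the model, the differences $A_c-B_c$ satisfy the hypothesis of Theorem 6. Moreover, $(A_{c_0}-e^tB_{c_0})/(1+e^t)$ is a monotone estimating function with $\dot g>0$. The claim follows.

**Example 4.** *Logistic regression.* Let $y^j$ be binary with success probability $\pi_j$. Let the vector of logits be $\zeta=\psi x+z$, where $z$ ranges over a subspace $\mathcal Z\subset\mathbb R^r$. Let $\mathcal Z_{\mathbb Q}\supset\mathcal Z$ be the orthogonal complement of the set of integer vectors orthogonal to $\mathcal Z$. With $w_j=\pi_j(1-\pi_j)$,

$$
I_{\rm eff}=\min_{z\in\mathcal Z}\sum_jw_j(x_j-z_j)^2,\qquad
I_{\rm ex}=\min_{z\in\mathcal Z_{\mathbb Q}}\sum_jw_j(x_j-z_j)^2 . \tag{10}
$$

We first prove the upper bound on $I_{\rm ex}$. Up to a positive factor, the mean of $g(\psi)$ at $\psi x+z$ is a finite sum $\sum_kb_ke^{k^\top z}$ over integer vectors $k$. Two such vectors define the same linear form on $\mathcal Z$ exactly when they do so on $\mathcal Z_{\mathbb Q}$. Distinct exponentials are linearly independent, so the mean vanishes on all of $\mathcal Z_{\mathbb Q}$. Hence $\dot g=\langle g^{(1)},(x-z)^\top(y-\pi)\rangle$ for $z\in\mathcal Z_{\mathbb Q}$, and the Cauchy–Schwarz inequality applies.

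For the lower bound, take an integer vector $c\perp\mathcal Z$ with $c^\top x>0$. Read $|c_j|$ responses at each point $j$, using a different replicate for every response. Let $A_c$ indicate that they are all successes where $c_j>0$ and all failures where $c_j<0$. Then ${\rm E}A_c/{\rm E}A_{-c}=e^{c^\top\zeta}$, so

$$
g(t)=\frac{A_c-e^{tc^\top x}A_{-c}}{1+e^{tc^\top x}}
$$

is a monotone estimating function. Its projection $g^{(1)}$ is linear in $y$, and the gradient of its mean in $\zeta$ is a positive multiple of $c$. Thus $g^{(1)}$ is a positive multiple of $\sum_jc_j(y^j-\pi_j)/w_j$. By (4), $I_{\rm ex}\ge(c^\top x)^2/\sum_j(c_j^2/w_j)$. The supremum over $c$ is the second expression in (10).

As an illustration, let $x=(0,1,0,1)$, and let $\mathcal Z$ be spanned by an intercept and the log doses $(0,\log2,\log3,\log3)$. When all $\pi_j=1/2$, we get $I_{\rm eff}\approx0.213$ and $I_{\rm ex}=0.125$. Exact limits then retain 59% of the information. The loss caused by conditioning in such designs is familiar, and (10) quantifies it for all exact procedures.

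**Example 5.** *Probit regression.* Let $\pi_1=\Phi(\lambda)$ and $\pi_2=\Phi(\lambda+\psi)$, with $\psi,\lambda\in\mathbb R$. As $\lambda\to-\infty$,

$$
\log(\pi_1^i\pi_2^j)=-(i+j)\lambda^2/2-j\psi\lambda+O(\log|\lambda|).
$$

For $\psi\ne0$ these monomials are therefore linearly independent functions of $\lambda$. The mean of $g(\psi)$ is a polynomial in $(\pi_1,\pi_2)$, so it must vanish identically. Hence $\dot g=0$ and $I_{\rm ex}=0$. By Theorem 4 and Remark 3, every exact limit for the treatment effect is infinite with probability one. With the logit link, (10) gives full efficiency for the same design.

## 6 Concluding remarks

The exact information plays the same role for exact confidence limits that the efficient information plays for approximate ones. When the two agree, the coverage error can be removed at no first-order cost. When they differ, an efficient limit must have some coverage error, and higher-order approximation cannot be avoided.

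The lower bound (7) concerns concentration at the true value. It yields the variance bound, but we do not claim a bound on the entire limit distribution of an arbitrary exact procedure. Theorem 3 is an existence result, because it selects from a countable family of estimating functions. For a given function, (2) is explicit. We have not studied second-order length or small-sample performance, and these are natural next questions.

## Appendix A. Proofs of Theorems 2 and 4

Write $S_m=\sum_{i\le m}s(y_i)$.

**Lemma A.** *There are constants $C$ and $\delta_0>0$, depending only on $P$ and its path, with the following property. If $|\delta|\le\delta_0$ and $\varepsilon=\sqrt m|\delta|\le1$, then*

$$
\|P_{\psi+\delta}^m-(1+\delta S_m)P^m\|_{\rm TV}\le C\varepsilon^2 . \tag{11}
$$

*Moreover, every monotone estimating function of order $m$ with $|g|\le1$ satisfies*

$$
{\rm E}|g(\psi+\delta)-g(\psi)|\le C\varepsilon,\qquad
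|{\rm E}\,g(\psi+\delta)+\delta\dot g|\le C\varepsilon^{3/2}. \tag{12}
$$

*Proof.* Condition (C2) implies ${\rm E}s=0$. Put $Q=(1+\delta s)P$. Since $\|Q\|_{\rm TV}\le1+O(\delta^2)$, telescoping gives $\|P^m_{\psi+\delta}-Q^m\|_{\rm TV}=O(\varepsilon^2)$. By orthogonality,

$$
{\rm E}\Big[\prod_{i\le m}\{1+\delta s(y_i)\}-1-\delta S_m\Big]^2=(1+\delta^2\|s\|^2)^m-1-m\delta^2\|s\|^2=O(\varepsilon^4).
$$

This proves (11). Since $g(\psi+\delta)$ has mean zero under $P_{\psi+\delta}$,

$$
{\rm E}\,g(\psi+\delta)=-\delta\,{\rm E}\{g(\psi+\delta)S_m\}+O(\varepsilon^2). \tag{13}
$$

The right side is $O(\varepsilon)$. By monotonicity, the absolute value of the left side is ${\rm E}|g(\psi+\delta)-g(\psi)|$. This gives the first bound in (12), and also ${\rm E}\{g(\psi+\delta)-g(\psi)\}^2=O(\varepsilon)$. By the Cauchy–Schwarz inequality, replacing $g(\psi+\delta)$ with $g(\psi)$ on the right of (13) costs $O(\varepsilon^{3/2})$. Finally, ${\rm E}\{g(\psi)S_m\}=\dot g$ by (5). ∎

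*Proof of Theorem 2.* Let $F_n(t)=\Pr(\widetilde\psi_n\le t\mid y_1,\ldots,y_n)$. By (1), $g_n=\alpha-F_n$ is a monotone estimating function of order $n$. By (12), the probability in (7) is at most $2x\dot g_n/\sqrt n+2Cx^{3/2}$ for large $n$.

Put $W_n=n^{-1/2}\sum_i s_{\rm ex}(y_i)$ and $c=u_\alpha\sqrt{I_{\rm ex}}$. By (4), (5) and ${\rm E}F_n(\psi)=\alpha$,

$$
\frac{\dot g_n}{\sqrt n}\le{\rm E}\{g_n(\psi)W_n\}={\rm E}\{F_n(\psi)(c-W_n)\}-c\alpha\le{\rm E}(c-W_n)_+-c\alpha .
$$

By the central limit theorem and uniform integrability, the right side tends to $\varphi(u_\alpha)\sqrt{I_{\rm ex}}$. This proves (7).

A degenerate normal limit would contradict (1) or (7). A nondegenerate one has mean $-u_\alpha\tau$ by (1), so its density at zero is $\varphi(u_\alpha)/\tau$. Divide (7) by $2x$ and let $x\to0$. ∎

*Proof of Theorem 4.* Fix $n$ and a compact interval $K\subset J_0$. Put $\underline p(y)=\min_{t\in K}p_t(y)>0$ and $H(t)=\int F_n(t)\prod_i\underline p(y_i)\,d\mu^n$. At each $P_t$ we have $\dot g_n=0$. For $t$ interior to $K$, (12) therefore gives

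$$
|H(t+\delta)-H(t)|\le{\rm E}_{P_t}|g_n(t+\delta)-g_n(t)|=|{\rm E}_{P_t}g_n(t+\delta)|=o(\delta).
$$

Thus $H$ is constant on the interior of $K$. Since $\underline p>0$, so is $F_n$, $\mu^n$-almost everywhere. Exhaust $J_0$ by such intervals. ∎

## Appendix B. Behavior of the recursion

**Lemma B.** *For each $N$, let $\xi_k=g_{[k]}(t)/\sigma$, where $g$, $t$ and $\sigma$ may depend on $N$. Put $B=1/\sigma$ and $D_k=N^{-1/2}\sum_{i\le k}\xi_i$. If $B^6/N\to0$, $\sqrt N\,{\rm E}\xi_1=O(1)$ and ${\rm E}\xi_1^2\to1$, then*

$$
{\rm E}\,|M_N(t)-1\{D_N\le u_\alpha\}|\to0 .
$$

*Proof.* Fix $\eta\in(0,1)$ and $R>|u_\alpha|$. Put

$$
K=\lfloor(1-\eta)N\rfloor,\quad r_k=N-k+1,\quad Z_k=\Phi^{-1}(M_k),\quad X_k=\sqrt{1-k/N}\,Z_k .
$$

Let $\tau$ be the smaller of $K$ and the first $k$ with $|X_k|>R$. For $k\le\tau$ we have $r_k\ge\eta N$ and $|Z_{k-1}|\le R/\sqrt\eta$. For large $N$, the minimum defining $h_k$ is then its third term, so

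$$
M_k=\Phi(Z_{k-1})-\varphi(Z_{k-1})\xi_k/\sqrt{r_k}.
$$

Expanding $\Phi^{-1}$, and using $|\xi_k|\le B$ and $B\ge1-o(1)$, we obtain

$$
Z_k=Z_{k-1}-\frac{\xi_k}{\sqrt{r_k}}+\frac{Z_{k-1}\xi_k^2}{2r_k}+O(B^3N^{-3/2}),
$$

$$
X_k=X_{k-1}-\frac{\xi_k}{\sqrt N}+\frac{X_{k-1}(\xi_k^2-1)}{2r_k}+O(B^3N^{-3/2}).
$$

Summed up to $\tau$, the terms involving $\xi_k^2-1$ form a martingale with variance $O(B^4/N)$, plus a drift $O(|{\rm E}\xi_1^2-1|)$. The remainders sum to $o(1)$. Doob's inequality gives $\max_{k\le\tau}|X_k-u_\alpha+D_k|=o_p(1)$. Since $\max_k|D_k|=O_p(1)$, we have $\limsup P(\tau<K)\to0$ as $R\to\infty$. Consequently,

$$
M_K=\Phi\{(u_\alpha-D_K)/\sqrt\eta\}+o_p(1). \tag{14}
$$

Let $F=1\{D_K\le u_\alpha\}$. Given $F$, the map $x\mapsto|x-F|$ is affine on $[0,1]$. The conditional mean of $M_k-M_{k-1}$ is at most $|{\rm E}\xi_1|/\sqrt{r_k}$ in absolute value. Therefore

$$
{\rm E}|M_N-F|\le{\rm E}|M_K-F|+2\sqrt{N-K}\,|{\rm E}\xi_1| .
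$$

The last term is $O(\sqrt\eta)$. By Lindeberg's theorem, $D_K$ and $D_N-D_K$ are asymptotically normal, with variances $1-\eta$ and $\eta$ and means $O(1)$ and $O(\eta)$. By (14), the upper limits of ${\rm E}|M_K-F|$ and $P(F\ne1\{D_N\le u_\alpha\})$ both tend to zero with $\eta$. ∎

## Appendix C. Proof of Theorem 3

*Step 1: a countable family.* Choose a score $s_P$ for each $P$, and let $p$ be the density of $P$. Metrize $\mathcal P$ through the map

$$
P\mapsto(\psi(P),\,p,\,ps_P)\in\mathbb R\times L^1(\mu)^2 .
$$

By (C1), this metric space is separable.

For fixed $g$, the quantities $\dot g$ and $\sigma_g^2$ are continuous in $P$. Indeed, if $P_k\to P$, the product weights in the integrals that define them converge in $L^1(\mu^m)$. Also, $g(\psi(P_k))\to g(\psi(P))$ boundedly in $P^m$-probability, by (12).

Thus $\{P:\dot g^2>qm\sigma_g^2\}$ is open for each rational $q>0$. By the Lindelöf property, countably many of these sets cover $\{I_{\rm ex}>q\}$. We obtain monotone estimating functions $g_1,g_2,\ldots$ with $\sup_jI_{g_j}(P)=I_{\rm ex}(P)$ for all $P$. Rescaling them and inserting zero functions, we may assume that $|g_j|\le1$ and that $g_j$ has order $m_j\le j$.

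*Step 2: the procedure.* Put $L=\lfloor\log n\rfloor$, $\rho=n^{-1/5}$ and $\epsilon=n^{-1/10}$. Reserve $\lfloor\sqrt n\rfloor$ observations as a pilot sample. For $j\le L$, let $\widehat g_j(t)$ and $\widehat q_j(t)$ be the averages of $g_j(t)$ and $g_j(t)^2$ over as many disjoint pilot blocks as possible. Define

$$
\widehat t=\inf\Big\{t\in J:\sum_{j\le L}\widehat g_j(t)\le0\Big\},\qquad
\widehat d_j=\frac{\widehat g_j(\widehat t-\epsilon)-\widehat g_j(\widehat t+\epsilon)}{2\epsilon},\qquad
\widehat\sigma_j^2=\widehat q_j(\widehat t)+\frac1L .
$$

Select the first $j$ that maximizes $\widehat d_j/(\sqrt{m_j}\,\widehat\sigma_j)$. Apply (2) to the remaining observations, with $g=g_j$ and $\sigma=\widehat\sigma_j$. If $n\le2$, or if $\widehat t\pm\epsilon$ are not both in $J$, use $g=0$ instead. Theorem 1, applied conditionally on the pilot sample, gives exactness and monotonicity in $\alpha$.

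*Step 3: the selection.* Fix $P$ with $I=I_{\rm ex}(P)>0$. Consider the $7L$ averages $\widehat g_j(\psi\pm\rho)$, $\widehat g_j(\psi\pm\epsilon\pm\rho)$ and $\widehat q_j(\psi)$. By Chebyshev's inequality, all of them lie within $\rho/L^2$ of their means with probability $1-O(L^6n^{-1/10})$. We work on this event.

Some fixed $g_j$ has $\dot g_j>0$, and all the $g_j$ have nonpositive mean at $\psi+\rho$. Hence $\sum_j\widehat g_j(\psi+\rho)<0$ for large $n$. In the same way $\sum_j\widehat g_j(\psi-\rho)>0$, so $|\widehat t-\psi|\le\rho$.

By monotonicity, $\widehat g_j(\widehat t\pm\epsilon)$ lies between the values of $\widehat g_j$ at $\psi\pm\epsilon-\rho$ and $\psi\pm\epsilon+\rho$. Also,

$$
|\widehat q_j(\widehat t)-\widehat q_j(\psi)|\le2\{\widehat g_j(\psi-\rho)-\widehat g_j(\psi+\rho)\}.
$$

Using (12) and $\dot g_j\le\sqrt L\|s\|$, we find, uniformly in $j\le L$,

$$
\widehat d_j=\dot g_j+O(Ln^{-1/20}),\qquad
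\widehat\sigma_j^2=\sigma_{g_j}^2+1/L+O(\rho\sqrt L).
$$

The selection criterion is therefore uniformly within $o(1)$ of

$$
K_j=\dot g_j\{m_j(\sigma_{g_j}^2+1/L)\}^{-1/2}.
$$

We have $K_j^2\le I_{g_j}\le I$, and $\max_{j\le L}K_j^2\to I$ by Step 1. The selected $g$, $m$ and $\sigma$ thus satisfy

$$
m\le L,\qquad \sigma^{-2}\le L,\qquad \frac{\dot g}{\sigma\sqrt m}\to\sqrt I,\qquad \frac{\sigma_g}{\sigma}\to1 . \tag{15}
$$

The last relation holds because $K_j^2=I_{g_j}\sigma_{g_j}^2/(\sigma_{g_j}^2+1/L)$ tends to $I$ for the selected $j$, while $I_{g_j}\le I$.

*Step 4: the expansion.* Condition on the pilot sample. It suffices to treat deterministic sequences that satisfy (15). Note that $Nm/n\to1$. For fixed $x$, put $\xi_k(x)=g_{[k]}(\psi+x/\sqrt n)/\sigma$. By (12) and (15),

$$
\sqrt N\,{\rm E}\xi_1(x)\to-x\sqrt I,\qquad {\rm E}\{\xi_1(x)-\xi_1(0)\}^2\to0,\qquad {\rm E}\xi_1(0)^2\to1 .
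$$

Let $a_k$ be the sum of $s_{\rm ex}(y_i)/\sqrt{mI}$ over block $k$. Then ${\rm E}a_1^2=1$. By (4) and (5), ${\rm E}\{\xi_1(0)a_1\}\ge\dot g/(\sigma\sqrt{mI})\to1$. Hence ${\rm E}\{\xi_1(0)-a_1\}^2\to0$, and

$$
N^{-1/2}\sum_k\xi_k(x)=W-x\sqrt I+o_p(1),\qquad W=N^{-1/2}\sum_ka_k .
$$

The variable $W$ is asymptotically standard normal. By Lemma B, the events

$$
\{\sqrt n(\widetilde\psi_\alpha-\psi)\le x\}\quad\text{and}\quad\{(W-u_\alpha)/\sqrt I\le x\}
$$

differ by an event of probability tending to zero. Applying this on fine finite grids of $x$ gives $\sqrt n(\widetilde\psi_\alpha-\psi)=(W-u_\alpha)/\sqrt I+o_p(1)$. The $o(n)$ observations omitted from $W$ contribute $o_p(1)$, and (8) follows. ∎

## Appendix D. Proof of Theorem 5

Equation (13) does not use monotonicity, and it shows that ${\rm E}\,\partial_tg(\psi)=-\dot g<0$. Shrink $J_0$ to a bounded interval on which ${\rm E}\,\partial_tg\le0$ and the seed inequality holds. Let $\pi_0>0$ be the probability of the seed event. With $K_0=\sup|\partial_tg|$, we have $|{\rm E}\,g(t)|\le K_0|t-\psi|$.

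Fix $\epsilon>0$. Since $\int_0^1dv/v=\infty$, there is a continuously differentiable $\chi:J\to[0,1]$, with compact support in $J_0$, such that $\chi(\psi)=1$ and $|(t-\psi)\chi'(t)|\le\epsilon$. On $N$ disjoint blocks put $f_k=\chi g_{[k]}$, extended by zero. Then ${\rm E}f_k'(t)\le K_0\epsilon$ for all $t$, and $|f_k'|\le K_1$ for a constant $K_1$.

Evaluate the seed on $N_0=\lceil2K_0\epsilon N/(c\pi_0)\rceil$ further blocks. Let $R$ be the number of these blocks on which the seed event occurs. Define

$$
\Omega_k=\Big\{K_1+\sup_t\sum_{i<j}f_i'(t)\le cR\ \text{ for all }j\le k\Big\},\qquad
G=\sum_{l\le N_0}g_{0[l]}+\sum_{k\le N}1_{\Omega_k}f_k .
$$

The events $\Omega_k$ decrease in $k$. The derivative of the second sum is therefore at most $cR$, and it vanishes outside $J_0$. On $J_0$ the first sum decreases at rate at least $cR$. So $G$ is nonincreasing.

Since $\Omega_k$ is independent of block $k$, the function $G$ is unbiased under every member of $\mathcal P$. It is thus a monotone estimating function. The same independence gives

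$$
G^{(1)}=N_0\,g_0^{(1)}+\sum_{k\le N}P(\Omega_k)\,g^{(1)} .
$$

By the uniform strong law of large numbers, $\sup_t\sum_{i\le j}f_i'(t)\le K_0\epsilon j+o(j)$ almost surely. Also $cR/N\to2K_0\epsilon$ in probability. Hence $P(\Omega_N)\to1$, and

$$
\lim_NG^{(1)}/N=g^{(1)}+\frac{2K_0\epsilon}{c\pi_0}\,g_0^{(1)}\in\mathcal C .
$$

Let $\epsilon\to0$. ∎

## Appendix E. Proofs of Theorem 6 and (9)

Let $\Pi$ be the projection on the span of the centered components of $T$. We first show that $\Pi g^{(1)}\in\mathcal C$ for every monotone estimating function $g$. This is a form of the efficiency of Rao–Blackwellization in exponential families; compare Portnoy (1977).

Put $v=g^{(1)}-\Pi g^{(1)}$, $R_b=b^{-1/2}\sum_{i\le b}v(y_i)$ and $T_b=b^{-1/2}\sum_{i\le b}\{T(y_i)-{\rm E}T\}$. We claim that

$$
{\rm E}(R_b\mid T_b)\to0\quad\text{in }L^2 . \tag{16}
$$

The variables $R_b^2$ are uniformly integrable. It therefore suffices to show that ${\rm E}\{R_bf(T_b)\}\to0$ uniformly over measurable $f$ with $|f|\le1$.

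Fix $\epsilon>0$ and write $R_b=R'+R''$ and $T_b=T'+T''$, where the second parts contain the last $\lfloor\epsilon b\rfloor$ terms. Then ${\rm E}|R''|\le\sqrt\epsilon\|v\|$. We use Prokhorov's theorem: normalized sums of independent copies of a square-integrable vector converge to their normal limit in total variation if some convolution power has a density (see Bally and Caramellino, 2016). Applied to $T''$, it gives

$$
{\rm E}\{R'f(T_b)\}={\rm E}\{R'f_\epsilon(T')\}+o(1)
$$

uniformly in $f$, where $f_\epsilon$ is a Gaussian smoothing of $f$. The functions $f_\epsilon$ are uniformly bounded and uniformly Lipschitz. Since $v$ is orthogonal to $T$, the pair $(R',T')$ has independent centered normal limits. By the Arzelà–Ascoli theorem and uniform integrability, the right side tends to zero uniformly in $f$. Letting $\epsilon\to0$ proves (16).

By sufficiency, $\widetilde g_b(t)={\rm E}\{\overline g_b(t)\mid\sum_{i\le b}T(y_i)\}$ can be computed from a conditional distribution that is free of $\eta$. It is a monotone estimating function. By (6) and (16),

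$$
\sqrt b\,\widetilde g_b(\psi)-b^{-1/2}\sum_{i\le b}\Pi g^{(1)}(y_i)\to0\quad\text{in }L^2 .
$$

Applying (5) to this difference gives $\widetilde g_b^{(1)}\to\Pi g^{(1)}$. Thus $\Pi g^{(1)}\in\mathcal C$.

Let $k_1,\ldots,k_{d-p-1}$ be the statistics in the theorem. Each $\pm k_j$ is a monotone estimating function that is constant in $t$, so $\pm\Pi k_j^{(1)}\in\mathcal C$. The gradient of ${\rm E}_\eta k_j$ is $\langle k_j^{(1)},T-{\rm E}T\rangle$. Hence the $\Pi k_j^{(1)}$ span the orthogonal complement of the scores of the model within the range of $\Pi$.

It follows that $\mathcal C$ contains the projection of each $g^{(1)}$ on the span of the scores of the model. This projection is orthogonal to the nuisance scores. If $\dot g>0$, it is therefore a positive multiple of $\overline U_\psi$. Since $U_\psi-\overline U_\psi$ is orthogonal to $\mathcal C$, we conclude that $s_{\rm ex}=\overline U_\psi$. ∎

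*Proof of (9).* The set of $c$ for which (9) can be achieved is closed under negation, by exchanging $A_c$ and $B_c$. It is closed under addition, by multiplying statistics from disjoint blocks. So it suffices to treat one beta distribution, with shape parameters $a=\mu\phi$ and $b=(1-\mu)\phi$, and the ratios $a^{-\kappa}$, $b^{-\kappa}$ and $(a+b)^{-\kappa}$ for $\kappa>0$.

The sum $(T_1,T_2)$ of $2k$ copies of $(-\log y,-\log(1-y))$ has density proportional to $e^{-aT_1-bT_2}\nu_k(T)$. Here $\nu_k$ is the $k$-fold convolution of $\nu_1$, and $\nu_1$ is the density of the image of Lebesgue measure on the logits of two observations.

The map from these two logits to $T$ has absolute Jacobian $|y_1-y_2|\le1$. Its range is $\{e^{-T_1/2}+e^{-T_2/2}\le1\}$. Thus $\nu_1\ge1$ on $(\log4,\infty)^2$, and

$$
\nu_k(T)\ge\prod_{i=1}^2\frac{(T_i-k\log4)_+^{k-1}}{(k-1)!}.
$$

Take an integer $k\ge\kappa+1$, and let $w$ be the indicator of $[k\log4+1,k\log4+2]^2$. For $e=(1,0)$, $(0,1)$ or $(1,1)$, put

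$$
w_\kappa(T)=\frac1{\Gamma(\kappa)}\int_0^\infty w(T-ue)\,u^{\kappa-1}\,du .
$$

Both $w$ and $w_\kappa$ are supported in $[k\log4+1,\infty)^2$ and are $O\{(1+|T|)^\kappa\}$. So $A=w_\kappa/\nu_k$ and $B=w/\nu_k$, set to zero outside that quadrant, are bounded. The ratio ${\rm E}A/{\rm E}B$ is the ratio of the Laplace transforms of $w_\kappa$ and $w$, namely $(e_1a+e_2b)^{-\kappa}$. ∎

Cancelling the base density in this way is the device of Wijsman (1958).

## Appendix F. Proof of Theorem 7

A function $g$ of $m$ observations corresponds to the homogeneous polynomial

$$
G(p)=\sum g(y_1,\ldots,y_m)\,p(y_1)\cdots p(y_m),
$$

and every homogeneous polynomial of degree $m$ arises in this way. Its gradient is $g^{(1)}$. For an estimating function evaluated at $\psi$, we have $G\in\mathcal I_\psi$. Hence $\mathcal C\subset\mathcal N$, and (4) gives $I_{\rm ex}\le I_{\rm alg}$.

Let $e_m(p)$ be the vector of monomials of degree $m$, and let $\Lambda_0\subset\Lambda$ be a closed ball. By analyticity in $\lambda$, the coefficient vectors of the degree-$m$ members of $\mathcal I_t$ form the kernel of

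$$
\int_{\Lambda_0}e_m(p_{t,\lambda})\,e_m(p_{t,\lambda})^\top d\lambda .
$$

This matrix is analytic in $t$. Outside a discrete set its rank is locally constant, and the projector on its kernel is smooth. Let $D$ be the union of these discrete sets over $m$, and take $\psi\notin D$. Then each $G\in\mathcal I_\psi$ extends to a smooth family $G_t\in\mathcal I_t$ for $t$ near $\psi$.

Choose $G$ whose gradient is the projection of $U_\psi$ on $\mathcal N$. The corresponding $g(t)$ has $\dot g=\|g^{(1)}\|^2=I_{\rm alg}$. If $I_{\rm alg}>0$, it satisfies the conditions on $g$ in Theorem 5. It remains to find a seed.

Suppose that $\dot g_0>0$ at $(\psi,\lambda_0)$ for some monotone $g_0$ of order $m$. All samples have positive probability, so (12) shows that each $g_0(y;t)$ is continuous in $t$. Hence $\dot g_0$, computed at $(t,\lambda_0)$, is continuous in $t$ and exceeds some $c>0$ near $\psi$.

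Let $g_*(t)$ be the sum of $g_0(y;t)$ over all possible samples $y$ of size $m$. For $t$ near $\psi$ and $\delta\downarrow0$, (12) gives

$$
g_*(t)-g_*(t+\delta)\ge{\rm E}_{t,\lambda_0}\{g_0(t)-g_0(t+\delta)\}\ge c\delta+o(\delta).
$$

Since $g_*$ is monotone, it follows that $g_*(t)-g_*(t')\ge c(t'-t)$ for $t<t'$ near $\psi$.

Now add the values of $g_0$ over as many disjoint blocks as there are samples of size $m$. Under every member of the model, this sum equals $g_*$ with positive probability. It is therefore a seed at $(\psi,\lambda)$ for every $\lambda$, and Theorem 5 completes the proof. ∎
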